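\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]

\newcommand{\bx}[1]{\mathbin{\fbox{$\scriptstyle #1$}}}
\newcommand{\bxk}[1]{\mathbin{\fbox{$\scriptstyle #1$}_{\,\mathcal K}}}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\cT}{\mathcal T}
\newcommand{\cC}{\mathcal C}
\newcommand{\E}{\mathbb E}
\newcommand{\x}{{\bf x}}
\newcommand{\y}{{\bf y}}
\newcommand{\one}{{\bf 1}}
\newcommand{\qex}{\hfill\ensuremath{\blacktriangle}}

\title{How far the almost sure BKR inequality extends\\ to countable products}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For events $A$ and $B$ on a product probability space, the set $A\bx{11}B$ of Goldstein and Rinott consists of the outcomes whose coordinates can be split into a set $K$, given which $A$ has probability one, and its complement, given which $B$ has probability one. For finitely many coordinates they proved that
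\begin{equation}\label{eq:abs}
P(A\bx{11}B)\le P(A)P(B).
\end{equation}

We determine when \eqref{eq:abs} holds for countably many coordinates, if $K$ is chosen from a prescribed analytic (for instance, Borel) family. Call a family tame if there is a bound on the size of a finite set from which it cuts out all singletons, or all complements of singletons. Then \eqref{eq:abs} holds on every product space, in outer probability, if and only if the family is a countable union of tame families. Otherwise there are increasing events of independent coin tosses for which its left side is one and its right side is zero. For the lenient box with complementary reasons, where probability one is replaced by thresholds $s,t\in(0,1)$, the inequality holds up to a constant factor if and only if the family itself is tame.

As an application, for site percolation on $\mathbb Z^2$ split by the lines whose slopes lie in a given analytic set, \eqref{eq:abs} holds exactly when that set is countable.
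\end{abstract}

\section{Introduction}\label{sec:intro}

Let $S=\prod_{i\in I}S_i$ carry a product probability measure $P$. For $\x\in S$ and $K\subseteq I$, let $[\x]_K$ be the set of outcomes that agree with $\x$ on $K$. The box of two events is
\[
A\Box B=\{\x:\ [\x]_K\subseteq A\mbox{ and }[\x]_{K^c}\subseteq B\mbox{ for some }K\subseteq I\}.
\]
When $I$ and the $S_i$ are finite, $P(A\Box B)\le P(A)P(B)$. This is the BKR inequality, proved for increasing events by van den Berg and Kesten \cite{BK} and in general by Reimer \cite{Rei}.

Goldstein and Rinott \cite{GR07,GR} weakened what is asked of a reason. In their operation $A\bx{11}B$, the coordinates in $K$ need only give $A$ conditional probability one, and likewise for $K^c$ and $B$. They proved \eqref{eq:abs} for every finite product of probability spaces. In \cite{GR} they also introduced the lenient box, in which the two conditional probabilities need only reach thresholds $s$ and $t$.

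Almost sure reasons are especially natural when $I$ is infinite, since tail events can then be almost sure without being certain. But there are then uncountably many splits $(K,K^c)$, each with its own exceptional null set, and some restriction on the splits is needed. Examples end with the symbol $\blacktriangle$.

\begin{example}[Unrestricted splits]\label{ex:density}
Toss a fair coin infinitely often. Let $A$ be the event that heads have limiting frequency $3/4$, and $B$ the event that tails do. Both are null. Given a sequence in which heads have frequency $1/2$, let $K$ be the set of heads. Tossing the coins outside $K$ again produces $A$ almost surely, and tossing those in $K$ again produces $B$ almost surely. Thus $A\bx{11}B$ has probability one. \qex
\end{example}

We therefore prescribe a family $\cK$ of subsets of $I$, and allow $K$ to be any member of $\cK$, chosen after the outcome is seen. Our main result, Theorem \ref{thm:main}, characterizes the analytic families for which \eqref{eq:abs} survives. It also shows that for all other analytic families the failure is as large as possible. The family can be far smaller than the one in Example \ref{ex:density}, as the following consequence shows.

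\begin{theorem}\label{thm:lines}
Consider Bernoulli site percolation on $\mathbb Z^2$ with parameter $p\in(0,1)$. Let $\Omega\subseteq\mathbb R$ be analytic, and allow the splits given by the half-planes
\[
K_{\alpha,\beta}=\{(k,l)\in\mathbb Z^2:\ l<\alpha k+\beta\},\qquad \alpha\in\Omega,\ \beta\in\mathbb R.
\]
If $\Omega$ is countable, then \eqref{eq:abs} holds for these splits and all events $A$ and $B$. If $\Omega$ is uncountable, there is an increasing event $A$ with $P(A)=0$ and the following property. For almost every configuration there is an allowed half-plane $K$ such that $A$ has conditional probability one given the sites in $K$, and also given the sites in $K^c$.
\end{theorem}

Section \ref{sec:11} gives the definitions and the main theorem. Section \ref{sec:chains} represents tame families by chains. In Section \ref{sec:lenient} we use this to characterize the families of splits for which the lenient box obeys a BKR inequality up to a constant, and to prove the positive half of the main theorem. The counterexamples are constructed in Section \ref{sec:null}. Section \ref{sec:examples} contains the proof of Theorem \ref{thm:lines} and further geometric examples. Earlier work is discussed in Section \ref{sec:earlier}, and measurability in Section \ref{sec:meas}.

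\section{The 11 Box Operation for a Family of Splits}\label{sec:11}

Throughout, $I$ is finite or countable, and $(S,\mathbb S,P)$ is the product of arbitrary probability spaces indexed by $I$. Events are members of $\mathbb S$. By \emph{$p$-coins} we mean the case $S=\{0,1\}^I$ in which each coordinate equals $1$ with probability $p$.

Let $\langle\x,\y\rangle_K$ be the outcome equal to $\x$ on $K$ and to $\y$ on $K^c$. As in \cite{GR}, we use the version
\[
P(E\mid\x_K)=P\{\y:\langle\x,\y\rangle_K\in E\}
\]
of conditional probability, which is defined for every $\x$ and $K$. For $0<r\le1$ and $\cK\subseteq2^I$ put
\[
E_{r,K}=\{\x:P(E\mid\x_K)\ge r\},\qquad E_r^{\cK}=\bigcup_{K\in\cK}E_{r,K},
\]
and for $s,t\in(0,1]$ define
\begin{equation}\label{def:box}
A\bxk{st}B=\bigcup_{K\in\cK}A_{s,K}\cap B_{t,K^c}.
\end{equation}
When $I$ is finite, $\cK=2^I$ and $s=t=1$, this is the set $A\bx{11}B$ of \cite{GR}. Since the union may be uncountable, we use outer probability $P^*$ and outer expectation $\E^*$. We say that a set has probability one if it contains an event of probability one.

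For measurable $f:S\to[0,\infty)$, let $\underline f_K(\x)$ be the essential infimum of $f(\langle\x,\y\rangle_K)$ over $\y$. We shall use the functional form of \eqref{eq:abs}.

\begin{theorem}[Goldstein and Rinott \cite{GR07}]\label{thm:GR}
If $I$ is finite and $f,g$ are nonnegative and measurable, then the functions $\underline f_K$ and $\underline g_L$ are measurable, and
\[
\E\max_{K\cap L=\emptyset}\underline f_K\,\underline g_L\le\E f\,\E g.
\]
\end{theorem}

Two finite patterns decide whether this extends to infinite $I$.

\begin{definition}
Indices $i_1,\ldots,i_m\in I$ and sets $K_1,\ldots,K_m\in\cK$ form a \emph{matching} of size $m$ if $i_b\in K_a$ exactly when $a=b$. They form a \emph{co-matching} if $i_b\in K_a$ exactly when $a\ne b$. Let $\mu(\cK)$ and $\nu(\cK)$ be the suprema of the sizes of matchings and of co-matchings, respectively. The family $\cK$ is \emph{tame} if both are finite.
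\end{definition}

Passing to $\cK^c=\{K^c:K\in\cK\}$ interchanges $\mu$ and $\nu$. Both numbers are subadditive, so a finite union of tame families is tame.

We identify $2^I$ with the compact space $\{0,1\}^I$. A family is analytic if it is a continuous image of a Polish space. All Borel families are analytic, as are images of analytic sets under Borel maps.

\begin{theorem}\label{thm:main}
Let $I$ be countable, let $\cK\subseteq2^I$ be analytic, and let $0<p<1$. The following are equivalent.
\begin{enumerate}
\item[(a)] $\cK$ is a countable union of tame families.
\item[(b)] On every product space indexed by $I$, for all nonnegative integrable $f$ and $g$,
\[
\E^*\sup_{K\in\cK}\underline f_K\,\underline g_{K^c}\le\E f\,\E g.
\]
\item[(c)] On every product space indexed by $I$, $P^*(A\bxk{11}B)\le P(A)P(B)$ for all events $A,B$.
\item[(d)] For $p$-coins there are no increasing events $A,B$ such that $P(A)P(B)=0$ and $A\bxk{11}B$ has probability one.
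\end{enumerate}
The implications (a)$\Rightarrow$(b)$\Rightarrow$(c)$\Rightarrow$(d) do not require $\cK$ to be analytic.
\end{theorem}

Taking indicators gives (b)$\Rightarrow$(c), and (c)$\Rightarrow$(d) is immediate. We prove (a)$\Rightarrow$(b) in Section \ref{sec:lenient} and (d)$\Rightarrow$(a) in Section \ref{sec:null}.

\section{Chains}\label{sec:chains}

A chain is a family of sets totally ordered by inclusion. For a family $\cT$ and a finite set $J$, let $\dim(\cT,J)$ be the least $D\ge1$ with the following property: there are chains $\cC_1,\ldots,\cC_D$ of subsets of $J$ such that every $T\cap J$, $T\in\cT$, equals $C_1\cap\cdots\cap C_D$ for some $C_l\in\cC_l$. We say that $\cK$ has \emph{dimension at most $D$} if $\dim(\cK,J)\le D$ for all finite $J\subseteq I$.

That tame families have finite dimension follows from Theorem 2.1 of Atminas \cite{At}. The proof below is his layering argument. We include it because counting chains directly is short and gives a smaller bound.

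\begin{lemma}\label{lem:chains}
If $\mu(\cK),\nu(\cK)\le m$, where $m\ge1$, then $\cK$ and $\cK^c$ have dimension at most $(4m)^{2m}$.
\end{lemma}

\begin{proof}
We begin with three observations.

First, $\dim$ is subadditive under unions in each of its arguments. For $\cT\cup\cT'$, include $J$ in every chain and pool the chains. For $J\cup J'$, add $J'\setminus J$ to all members of the chains on $J$, add $J\setminus J'$ to all members of the chains on $J'$, and pool.

Second, suppose $\emptyset=N_0\subseteq N_1\subseteq\cdots\subseteq J$ and $N_{k-1}\subseteq T\subseteq N_k$ for all $T\in\cT_k$. Then
\begin{equation}\label{eq:stack}
\dim\Big(\bigcup_k\cT_k,J\Big)\le\max_k\dim(\cT_k,N_k\setminus N_{k-1}).
\end{equation}
Indeed, add $N_{k-1}$ to the members of the $l$th chain for $\cT_k$, and concatenate over $k$.

Third, in a finite family with $\mu,\nu\le m$, any union of members is a union of at most $m$ of them. Also, if each member of a subfamily contains a point of a set $M$, then at most $m$ points of $M$ suffice for this. The same holds with `omits' in place of `contains'. In each case, every object of a minimal selection has a partner served by it alone, and these pairs form a matching or a co-matching.

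Now let $\cT$ be a family of subsets of a finite set $J$ with $\mu,\nu\le m$. We show by induction on $N=\mu+\nu$ that $\dim(\cT,J)\le(4m)^N$, which proves the lemma. Two incomparable sets give both a matching and a co-matching of size two. So if $\mu\le1$ or $\nu\le1$, then $\cT$ is a chain and we are done.

Otherwise divide $\cT$ into layers $\cT_1,\cT_2,\ldots$ as follows. Write $M_k$ for the union of the members of the first $k$ layers, with $M_{-1}=M_0=\emptyset$. Let $\cT_k$ consist of the remaining sets that do not contain $M_{k-1}$. If there are none, let it consist of one inclusion-minimal remaining set, and call it a \emph{start}. Stop when no sets remain.

All sets remaining after step $k$ contain $M_{k-1}$. Hence $M_{k-2}\subseteq T\subseteq M_k$ for $T\in\cT_k$. Applying \eqref{eq:stack} separately to the odd and the even layers gives
\[
\dim(\cT,J)\le2\max_k\dim(\cT_k,M_k\setminus M_{k-2}).
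\]
A start has dimension one. For any other layer it suffices, by subadditivity, to cut the pair $(\cT_k,M_k\setminus M_{k-2})$ into at most $2m$ pieces on which $\mu+\nu<N$.

Consider first $M_k\setminus M_{k-1}$. The layer $\cT_k$ is a union of at most $m$ subfamilies, each omitting a fixed $i\in M_{k-1}$. Choose $T^*\ni i$ in an earlier layer, so that $T^*\subseteq M_{k-1}$. The pair $(i,T^*)$ extends any matching of the subfamily on $M_k\setminus M_{k-1}$. Thus $\mu$ drops on each of these pieces.

Consider next $M_{k-1}\setminus M_{k-2}$. Suppose $\cT_{k-1}$ is not a start. This set is covered by at most $m$ members $T^*$ of $\cT_{k-1}$. Each omits some $i\in M_{k-2}$, and $i$ belongs to all members of $\cT_k$. The pair $(i,T^*)$ extends any co-matching of $\cT_k$ on $T^*\setminus M_{k-2}$, so $\nu$ drops there.

Suppose instead that $\cT_{k-1}=\{T^*\}$ is a start. Then $M_{k-1}=T^*$, and by minimality each member of $\cT_k$ has a point outside $T^*$. So $\cT_k$ is a union of at most $m$ subfamilies, each containing a fixed $i\notin T^*$. The pair $(i,T^*)$ extends any co-matching of such a subfamily on $T^*$, and again $\nu$ drops.
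\end{proof}

Finite dimension controls the inflated sets $E_r^{\cK}$. The next proof iterates Doob's inequality, as Cairoli \cite{Ca} did, in the form for level sets used by Hagelstein and Parissis \cite{HP}. Put
\[
c_D(r)=\big(1-(1-r)^{1/D}\big)^{-D},\qquad0<r\le1.
\]
This function is continuous, and $c_D(1)=1$.

\begin{lemma}\label{lem:inflate}
If $I$ is finite, $\cK$ has dimension at most $D$ and $0<r<1$, then $P(E_r^{\cK})\le c_D(r)P(E)$ for every event $E$.
\end{lemma}

\begin{proof}
Let $\cC_1,\ldots,\cC_D$ be the chains and let $\eta=(1-r)^{1/D}$. Define $E^0=E$ and $E^l=(E^{l-1})_{1-\eta}^{\cC_l}$. Conditional probabilities along a chain form a martingale, so Doob's inequality gives $P(E^l)\le P(E^{l-1})/(1-\eta)$. Hence $P(E^D)\le c_D(r)P(E)$.

Write $Q_Kh(\x)=\int h(\langle\x,\y\rangle_K)P(d\y)$. By Fubini's theorem, $Q_KQ_L=Q_{K\cap L}$ at every point. Let $h_l$ be the indicator of $S\setminus E^l$. For $C\in\cC_l$ we have $Q_Ch_{l-1}\ge\eta h_l$, with strict inequality outside $E^l$. If $K=C_1\cap\cdots\cap C_D$ and $\x\notin E^D$, then
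\[
1-P(E\mid\x_K)=Q_{C_D}\cdots Q_{C_1}h_0(\x)\ge\eta^{D-1}Q_{C_D}h_{D-1}(\x)>\eta^D=1-r.
\]
Thus $E_r^{\cK}\subseteq E^D$.
\end{proof}

\section{The Lenient $s,t$ Box}\label{sec:lenient}

An infinite almost sure reason need not contain a finite one, so one cannot simply pass to the limit in Theorem \ref{thm:GR}. It does contain a finite lenient reason for a slightly larger event. This is how the lenient box enters the proof of Theorem \ref{thm:main}.

To treat events and functions together, define
\[
f_{r,K}(\x)=\int_0^\infty\one\big(P(f>\lambda\mid\x_K)\ge r\big)\,d\lambda.
\]
Then $f_{1,K}=\underline f_K$, and if $f$ is the indicator of $A$ then $f_{r,K}$ is the indicator of $A_{r,K}$.

\begin{proposition}\label{prop:upper}
Let $I$ be finite or countable, let $\cK$ and $\cL$ have dimension at most $D$, and let $s,t\in(0,1]$. For all nonnegative integrable $f$ and $g$,
\begin{equation}\label{eq:upper}
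\E^*\sup_{K\in\cK,\,L\in\cL,\,K\cap L=\emptyset}f_{s,K}\,g_{t,L}\le c_D(s)c_D(t)\,\E f\,\E g.
\end{equation}
\end{proposition}

\begin{proof}
Let $I_n$ be finite sets increasing to $I$. Fix $\delta>0$, $s'\in(0,s)$ and $t'\in(0,t)$, and let $A^j=\{f>j\delta\}$ for $j\ge0$. By Lemma \ref{lem:meas}(i) there are events $U^{j,n}$, increasing in $n$ and depending only on the coordinates in $I_n$, such that
\[
A^j\subseteq\bigcup_nU^{j,n}\quad\mbox{and}\quad P(U^{j,n})\le P(A^j)+2^{-j}.
\]
Set
\[
F_n(\x)=\delta\sum_{j=0}^n\one\big(\x\in(U^{j,n})_{s'}^{\cK}\big).
\]
Only the finitely many sets $K\cap I_n$ matter here, so $F_n$ is a measurable function of the coordinates in $I_n$. It increases with $n$, and by Lemma \ref{lem:inflate},
\begin{equation}\label{eq:mean}
\E F_n\le c_D(s')\,\delta\sum_{j\ge0}\big(P(A^j)+2^{-j}\big)\le c_D(s')(\E f+3\delta).
\end{equation}

Let $K\in\cK$. If $P(A^j\mid\x_K)\ge s$, then $P(U^{j,n}\mid\x_K)\ge s'$ for all large $n$, and for those $n$ the whole cylinder $[\x]_K$ lies in $(U^{j,n})_{s'}^{\cK}$. Hence, for every $\x$,
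\begin{equation}\label{eq:dominate}
\lim_n\underline{(F_n)}_K(\x)\ge\delta\,\#\{j\ge0:P(A^j\mid\x_K)\ge s\}\ge f_{s,K}(\x).
\end{equation}
The last step holds because the integrand defining $f_{s,K}$ is nonincreasing in $\lambda$.

Construct $G_n$ in the same way from $g$, $\cL$ and $t'$. Let $H_n$ be the maximum of $\underline{(F_n)}_K\,\underline{(G_n)}_L$ over disjoint $K,L\subseteq I_n$. The functions $H_n$ increase, and by \eqref{eq:dominate} their limit dominates the supremum in \eqref{eq:upper} everywhere. By Theorem \ref{thm:GR} and \eqref{eq:mean},
\[
\E H_n\le c_D(s')c_D(t')(\E f+3\delta)(\E g+3\delta).
\]
Apply monotone convergence, and then let $\delta\downarrow0$, $s'\uparrow s$ and $t'\uparrow t$.
\end{proof}

\begin{proof}[Proof of (a)$\Rightarrow$(b) in Theorem \ref{thm:main}]
Write $\cK$ as an increasing union of tame families $\cK_j$. By Lemma \ref{lem:chains}, Proposition \ref{prop:upper} applies to $\cK_j$ and $\cK_j^c$. At $s=t=1$ its constant is one, whatever the dimension. So (b) holds for each $\cK_j$, and it holds for $\cK$ by Lemma \ref{lem:meas}(ii).
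\end{proof}

In \cite{GR} the probability of the lenient box is bounded in terms of inflated versions of $A$ and $B$. We can now say for which families of splits the original events can be used instead. Let $C_{s,t}(\cK)$ be the infimum of the constants $C$ such that
\[
P^*(A\bxk{st}B)\le C\,P(A)P(B)
\]
for all events on all product spaces indexed by $I$.

\begin{theorem}\label{thm:lenient}
Let $I$ be finite or countable, let $\cK\subseteq2^I$ be nonempty, and let $s,t\in(0,1)$. Then
\[
C_{s,t}(\cK)\ge1+\max\Big\{\frac{1-s}{s}\,\nu(\cK),\ \frac{1-t}{t}\,\mu(\cK)\Big\}.
\]
If $\mu(\cK),\nu(\cK)\le m$ with $m\ge1$, then $C_{s,t}(\cK)\le c_D(s)c_D(t)$, where $D=(4m)^{2m}$. In particular, $C_{s,t}(\cK)$ is finite if and only if $\cK$ is tame, and in that case it tends to one as $s,t\to1$.
\end{theorem}

\begin{proof}
The upper bound follows from Lemma \ref{lem:chains} and Proposition \ref{prop:upper}.

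For the lower bound, take a co-matching $(i_a,K_a)$ of size $k\ge1$. Use $s$-coins, with $B=S$ and $A=\{x_{i_1}=\cdots=x_{i_k}=1\}$. If $x_{i_b}=1$ for all $b\ne a$, then $P(A\mid\x_{K_a})=s$. So the box contains every outcome with at most one zero among these $k$ coordinates. These outcomes have probability
\[
s^k+k(1-s)s^{k-1}=\Big(1+k\,\frac{1-s}{s}\Big)P(A)P(B).
\]
Matchings are handled by interchanging the two events.
\end{proof}

The two bounds are far apart for large $m$, and we do not determine the optimal dependence on $m$.

\section{Almost Sure Reasons for Null Events}\label{sec:null}

A single large co-matching lets us give a rare event conditional probability $p$ at most outcomes, by hiding one well chosen coordinate. We shall do this infinitely often with a single set $K$, so that conditional probability $p$ is raised to one. The rare event is a version of the tribes function of Ben-Or and Linial \cite{BL}.

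\begin{lemma}\label{lem:tribes}
Let $0<p<1$ and $\varepsilon>0$. For some $m$ there is an increasing event $G\subseteq\{0,1\}^m$ such that, for $p$-coins, $P(G)\le\varepsilon$ and $P(H)\ge1-\varepsilon$. Here $H$ is the set of outcomes that lie in $G$ after some single coordinate is set to $1$.
\end{lemma}

\begin{proof}
Take $r=\lceil p^{-k}/\sqrt k\,\rceil$ disjoint blocks of $k$ coordinates, and let $G$ be the event that some block consists of ones. Then $P(G)\le k^{-1/2}+p^k$. The event $H$ occurs if some block has exactly one zero, so
\[
P(H^c)\le\big(1-k(1-p)p^{k-1}\big)^r\le\exp\big(-\sqrt k\,(1-p)/p\big).
\]
Both bounds tend to zero as $k\to\infty$.
\end{proof}

\begin{proposition}\label{prop:null}
Let $I$ be countable, let $\cK$ be analytic, and consider $p$-coins with $0<p<1$.
\begin{enumerate}
\item[(i)] If $\cK$ is not a countable union of families with $\nu<\infty$, there is an increasing null event $A$ such that $A_1^{\cK}$ has probability one.
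\item[(ii)] If $\cK$ is not a countable union of families with $\min(\mu,\nu)<\infty$, there is an increasing null event $A$ such that $A\bxk{11}A$ has probability one.
\end{enumerate}
\end{proposition}

\begin{proof}
In each case, call a family \emph{small} if it is a countable union of the kind excluded by the hypothesis. Subfamilies and countable unions of small families are small.

\emph{Step 1: patterns in every neighborhood.} Write $\cK=\phi(Z_0)$, where $Z_0$ is a complete separable metric space and $\phi$ is continuous. Let $O$ be the union of all open sets with small image. Countably many of them cover $O$, so $\phi(O)$ is small. Thus $Z=Z_0\setminus O$ is closed and nonempty.

Suppose $V'$ is open and $\phi(V'\cap Z)$ is small. Then $\phi(V')\subseteq\phi(V'\cap Z)\cup\phi(O)$ is small, so $V'\subseteq O$. Hence no nonempty relatively open $V\subseteq Z$ has small image. In particular $\nu(\phi(V))=\infty$ for every such $V$, and in case (ii) also $\mu(\phi(V))=\infty$.

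\emph{Step 2: a tree of choices.} We build a finitely branching tree, treating its nodes in breadth-first order and numbering them $w=1,2,\ldots$. Each node carries a nonempty relatively open set $V_w\subseteq Z$, with $V_1=Z$.

At node $w$, take $m$ from Lemma \ref{lem:tribes} with $\varepsilon=2^{-w}$. Choose a co-matching
\[
(i_a,\phi(z_a)),\qquad z_a\in V_w,\quad a=1,\ldots,m.
\]
In case (ii), at nodes of odd depth, choose a matching instead. We can require $J_w=\{i_1,\ldots,i_m\}$ to avoid the finitely many indices used at earlier nodes, by starting from a larger pattern and discarding pairs. Let $G_w$ and $H_w$ be the events of Lemma \ref{lem:tribes} on the coordinates in $J_w$.

Give $w$ one child for each $a$. The open set of that child is a neighborhood of $z_a$ in $Z$, of diameter at most $2^{-w}$ and with closure in $V_w$, on which $\phi(z)\cap J_w$ is constant. Such a neighborhood exists because $\phi$ is continuous and $J_w$ is finite.

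Now define
\[
A=\{\x:\ \x\in G_w\mbox{ for infinitely many }w\}.
\]
This is an increasing event. By the Borel--Cantelli lemma $P(A)=0$, and almost every $\x$ lies in all but finitely many of the $H_w$.

\emph{Step 3: choosing the split.} Fix such an $\x$, and walk down the tree from the root. At a node $w$ with $\x\in H_w$, choose $a$ such that setting $x_{i_a}=1$ puts $\x$ in $G_w$. Write $i(w)=i_a$, and move to child $a$. At any other node move to an arbitrary child. By completeness there is a point $z$ in all the sets $V_w$ along this path. Let $K=\phi(z)\in\cK$.

At a co-matching node $w$ of the path with $\x\in H_w$, we have $K\cap J_w=J_w\setminus\{i(w)\}$. Therefore
\[
y_{i(w)}=1\quad\mbox{implies}\quad\langle\x,\y\rangle_K\in G_w.
\]
There are infinitely many such nodes. Their indices $i(w)$ are distinct and do not depend on $\y$. So for almost every $\y$ we have $y_{i(w)}=1$ infinitely often, which gives $P(A\mid\x_K)=1$. This proves (i).

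In case (ii) the path also has infinitely many matching nodes with $\x\in H_w$. At those, $K^c\cap J_w=J_w\setminus\{i(w)\}$, and the same argument gives $P(A\mid\x_{K^c})=1$.
\end{proof}

The event $A$ has a simple form. It says that among a fixed sequence of disjoint finite blocks of coordinates, infinitely many consist entirely of ones.

\begin{proof}[Proof of (d)$\Rightarrow$(a) in Theorem \ref{thm:main}]
Suppose (a) fails. If $\cK$ had a countable cover by families with $\nu<\infty$ and another by families with $\mu<\infty$, the pairwise intersections would form a countable cover by tame families. So one of these covers does not exist.

If the first does not exist, take $A$ from Proposition \ref{prop:null}(i) and $B=S$. If the second does not exist, apply Proposition \ref{prop:null}(i) to the analytic family $\cK^c$ to obtain $B$, and take $A=S$. In both cases (d) fails.
\end{proof}

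\section{Geometric Examples}\label{sec:examples}

\begin{example}[Intervals]
Let $I=\mathbb Q$, and let $\cK$ consist of the traces of finite unions of half-open real intervals $[a,b)$. This family cuts out every subset of every finite set, so $C_{s,t}(\cK)=\infty$ for all $s,t\in(0,1)$. Nevertheless the almost sure inequality holds.

To see this, divide the line into $r$ cells at rational points. Consider the members of $\cK$ that meet each cell in an initial or a final segment. A matching or co-matching of these sets has at most two points in each cell, so they form a tame family. There are countably many such divisions, and every member of $\cK$ arises from one of them. \qex
\end{example}

\begin{example}[Lines through the origin]
On $\mathbb Z^2$, the half-planes $K_{\alpha,0}$, $\alpha\in\mathbb R$, trace a chain on $\{k\ge0\}$ and a chain on $\{k<0\}$. Hence $\mu,\nu\le2$, and \eqref{eq:abs} holds for these splits. The failure in Theorem \ref{thm:lines} therefore uses the freedom to translate the line as well as to turn it. \qex
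\end{example}

\begin{proof}[Proof of Theorem \ref{thm:lines}]
Let $\cK$ be the family of allowed half-planes. It is the image of $\Omega\times\mathbb R$ under a Borel map, so it is analytic, and the box is measurable by Lemma \ref{lem:meas}(iii). The half-planes of a fixed slope form a chain. Thus for countable $\Omega$ the claim follows from Theorem \ref{thm:main}.

Let $\Omega$ be uncountable, and suppose $\cK=\bigcup_j\cK_j$. By Proposition \ref{prop:null}(ii), it suffices to find $j$ with $\mu(\cK_j)=\nu(\cK_j)=\infty$.

By Baire's theorem, for each $\alpha\in\Omega$ there are $j$ and an open interval $V$ with rational endpoints such that $\{\beta:K_{\alpha,\beta}\in\cK_j\}$ is dense in $V$. One pair $(j,V)$ serves an uncountable set $\Omega'$ of slopes. Only countably many points of $\Omega'$ are isolated from the right, so some irrational $\alpha_*$ is a limit from above of points of $\Omega'$.

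For a site $(k,l)$, call $h=l-\alpha_*k$ its height. Then
\begin{equation}\label{eq:height}
(k,l)\in K_{\alpha_*+\delta,\beta}\quad\mbox{if and only if}\quad h<\delta k+\beta.
\end{equation}
Since $\alpha_*$ is irrational, for every $N$ the heights of the sites with $k>N$ are dense in $\mathbb R$, and so are those of the sites with $k<-N$.

Fix disjoint open subintervals $V_1<\cdots<V_m$ of $V$. For $a=1,\ldots,m$ in turn, make three choices.
\begin{enumerate}
\item Choose a site $i_a=(k_a,l_a)$ of height $h_a\in V_a$, with $k_a>0$ so large that $\delta_bk_a$ exceeds the length of $V$ for all $b<a$.
\item Choose $\delta_a>0$ with $\alpha_*+\delta_a\in\Omega'$ and $h_a-\delta_ak_a\in V_a$.
\item Choose $\beta_a\in V_a$ with $\beta_a<h_a-\delta_ak_a$ and $K_a=K_{\alpha_*+\delta_a,\beta_a}\in\cK_j$.
\end{enumerate}
By \eqref{eq:height}, $i_a\notin K_a$. If $b<a$, then $h_b<\beta_a$ and $\delta_ak_b>0$, so $i_b\in K_a$. If $b>a$, then $\delta_ak_b>h_b-\beta_a$, so again $i_b\in K_a$. This is a co-matching of size $m$.

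For a matching, order the intervals as $V_1>\cdots>V_m$, take $k_a<0$ with $\delta_b|k_a|$ exceeding the length of $V$ for $b<a$, and take $\beta_a>h_a-\delta_ak_a$. All three conclusions are then reversed.
\end{proof}

Propositions \ref{prop:upper} and \ref{prop:null} also apply to reasons that are disjoint without being complementary. When the reasons must have a given convex shape, they give a complete answer.

\begin{proposition}\label{prop:convex}
Let $I=\mathbb Q^d$, and let $C\subset\mathbb R^d$ be compact and convex with nonempty interior. Let $W(A,B)$ be the union of the sets $A_{1,K}\cap B_{1,L}$ over all disjoint $K,L$ of the form $I\cap(\lambda C+v)$, with $\lambda>0$ and $v\in\mathbb R^d$.

If $C$ is a polytope, then $P^*(W(A,B))\le P(A)P(B)$ on every product space. Otherwise, for $p$-coins with $0<p<1$, there are increasing null events $A,B$ such that $W(A,B)$ has probability one.
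\end{proposition}

\begin{proof}
If $C$ has $D$ facets, each $\lambda C+v$ is an intersection of $D$ half-spaces with fixed normals. The family thus has dimension at most $D$, and Proposition \ref{prop:upper} applies.

Suppose $C$ is not a polytope. Call a boundary point smooth if it has a unique supporting hyperplane. The set $C$ is the intersection of its supporting half-spaces at smooth points \cite[Theorem 18.8]{Ro}. So for every $m$ there are smooth points $q_1,\ldots,q_m$ with distinct outer unit normals $u_1,\ldots,u_m$. If $w\cdot u_b<0$, then $q_b+\varepsilon w$ is interior to $C$ for all small $\varepsilon>0$. Otherwise the whole ray would miss the interior, and separating the two would give a second supporting hyperplane at $q_b$.

Let $V$ be an open ball, and consider the analytic family $\cK=\{I\cap(C+v):v\in V\}$. In any countable cover of $\cK$, some piece has parameters $v$ that are dense in a smaller ball, say with center $v_0$. Choose $\theta$ with $\max_{a\ne b}u_a\cdot u_b<\theta<1$, and put
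\[
v_a=v_0-\varepsilon u_a,\qquad z_b=v_0+q_b-\varepsilon\theta u_b.
\]
Then $z_b-v_a=q_b+\varepsilon(u_a-\theta u_b)$. For small $\varepsilon$ this point is outside $C$ when $a=b$, and interior to $C$ when $a\ne b$. These conditions are open, so we may move each $z_b$ into $I$ and each $v_a$ into the dense set of parameters. The piece therefore has co-matchings of every size.

Proposition \ref{prop:null}(i) now gives an increasing null event $A$ such that $A_1^{\cK}$ has probability one. Construct $B$ in the same way from a second ball, so distant that the two collections of translates never meet.
\end{proof}

In the plane, then, the almost sure inequality holds for reasons that are axis-parallel squares, and fails for discs. We do not characterize general families of disjoint, non-complementary reasons. In particular, we do not decide whether $\nu(\cK)<\infty$ alone forces $A_1^{\cK}$ to be null whenever $A$ is null.

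\section{Earlier Results on Infinite Products}\label{sec:earlier}

Arratia, Garibaldi and Hales \cite{AGH} proved the BKR inequality for Borel sets in countable products of $\mathbb R$, for the classical box with finite reasons. Their two-event inequality follows from Theorem \ref{thm:main}(c) for the countable family of finite sets. Their Problem 11 asks about the classical box with arbitrary infinite reasons. Theorem \ref{thm:main} gives that inequality when the splits lie in a countable union of tame families. Our counterexamples do not bear on the rest of the problem, since their reasons are only almost sure.

Prescribed families of reasons already appear in \cite{GR07}, for finite products, where the inequality holds for every family. The recent work of Cerf and Tesio \cite{CT} and Tesio \cite{Te} studies a different aspect of sharpness, namely equality and the size of the gap for the classical box of increasing events. We know of no earlier characterization of the families for which \eqref{eq:abs} extends to infinite products.

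That conditional expectations given many sets of coordinates can fail to converge almost surely goes back to Dieudonn\'e \cite{Di}. The null event in Theorem \ref{thm:lines} resembles the complement of Nikodym's set \cite{Ni}, and the contrast between squares and discs has familiar analogues in harmonic analysis. Tameness is equivalent to finiteness of the star number of Hanneke and Yang \cite{HY}. Finally, the removal of open sets with small image in Proposition \ref{prop:null} is a standard device of descriptive set theory; see Solecki \cite{So} for a general dichotomy of this type.

\section{Appendix on Measurability}\label{sec:meas}

For $h:S\to[0,\infty]$, the outer expectation $\E^*h$ is the infimum of $\E H$ over measurable $H\ge h$, and $P^*(E)=\E^*\one_E$.

\begin{lemma}\label{lem:meas}
Let $I_n$ be finite sets increasing to $I$.
\begin{enumerate}
\item[(i)] For every event $E$ and $\varepsilon>0$ there are events $U^1\subseteq U^2\subseteq\cdots$, with $U^n$ depending only on the coordinates in $I_n$, whose union contains $E$ and has probability at most $P(E)+\varepsilon$.
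\item[(ii)] If $0\le h_n\uparrow h$, then $\E^*h_n\uparrow\E^*h$.
\item[(iii)] If the $S_i$ are Polish spaces with their Borel sigma algebras and $\cK$ is analytic, then $A\bxk{st}B$ is measurable in the completion of $P$ for all events $A,B$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The measure $P$ is the Carath\'eodory extension of its restriction to the algebra of events depending on finitely many coordinates. So $E$ is covered by a sequence of such events whose probabilities sum to at most $P(E)+\varepsilon$. Let $U^n$ be the union of those among the first $n$ that depend only on $I_n$.

(ii) Choose measurable $H_n\ge h_n$ with $\E H_n\le\E^*h_n+1/n$. Then $h\le\liminf H_n$, and Fatou's lemma gives $\E^*h\le\lim\E^*h_n$. The reverse inequality is clear.

(iii) The map $(\x,\y,K)\mapsto\langle\x,\y\rangle_K$ is continuous. By Fubini's theorem, $P(A\mid\x_K)$ and $P(B\mid\x_{K^c})$ are Borel functions of $(\x,K)$. The set \eqref{def:box} is therefore the projection on $S$ of an analytic subset of $S\times2^I$. It is analytic, and hence universally measurable.
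\end{proof}

\begin{thebibliography}{99}

\bibitem{AGH} R. Arratia, S. Garibaldi and A. W. Hales. The van den Berg--Kesten--Reimer operator and inequality for infinite spaces. arXiv:1508.05337.

\bibitem{At} A. Atminas. Classes of graphs without star forests and related graphs. arXiv:1711.01483.

\bibitem{BL} M. Ben-Or and N. Linial. Collective coin flipping. In \emph{Randomness and Computation} (S. Micali, ed.), 1990, 91--115.

\bibitem{BK} J. van den Berg and H. Kesten. Inequalities with applications to percolation and reliability. \emph{J. Appl. Probab.} 22 (1985), 556--569.

\bibitem{Ca} R. Cairoli. Une in\'egalit\'e pour martingales \`a indices multiples et ses applications. \emph{S\'eminaire de Probabilit\'es IV} (1970), 1--27.

\bibitem{CT} R. Cerf and P. Tesio. The case of equality in BK. arXiv:2607.02272.

\bibitem{Di} J. Dieudonn\'e. Sur un th\'eor\`eme de Jessen. \emph{Fund. Math.} 37 (1950), 242--248.

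\bibitem{GR07} L. Goldstein and Y. Rinott. Functional BKR inequalities, and their duals, with applications. \emph{J. Theoret. Probab.} 20 (2007), 275--293. Corrected version, arXiv:1508.07267.

\bibitem{GR} L. Goldstein and Y. Rinott. A BKR operation for events occurring for disjoint reasons with high probability. arXiv:1608.05612.

\bibitem{HP} P. A. Hagelstein and I. Parissis. Solyanik estimates in harmonic analysis. arXiv:1310.3771.

\bibitem{HY} S. Hanneke and L. Yang. Minimax analysis of active learning. \emph{J. Mach. Learn. Res.} 16 (2015), 3487--3602.

\bibitem{Ni} O. Nikodym. Sur la mesure des ensembles plans dont tous les points sont rectilin\'eairement accessibles. \emph{Fund. Math.} 10 (1927), 116--168.

\bibitem{Rei} D. Reimer. Proof of the van den Berg--Kesten conjecture. \emph{Combin. Probab. Comput.} 9 (2000), 27--32.

\bibitem{Ro} R. T. Rockafellar. \emph{Convex Analysis}. Princeton University Press, 1970.

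\bibitem{So} S. Solecki. Covering analytic sets by families of closed sets. \emph{J. Symbolic Logic} 59 (1994), 1022--1031.

\bibitem{Te} P. Tesio. How much do increasing events occur disjointly? arXiv:2610.32658.

\end{thebibliography}

\end{document}
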